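# Converse theorems for the Gauss-Seidel method in games with shared constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized Gauss-Seidel method finds equilibria of convex generalized potential games, whatever polytope the players share. We ask which other objective functions have this property when the regularization parameter is fixed before the polytope. For twice continuously differentiable convex games with bilinear couplings, at least two variables per player and a surjective pseudo-gradient, the property holds if and only if each strongly connected group of players has a weighted potential. For smooth convex games, near a point with nonzero own gradients where a rank and connectivity condition holds, it holds if and only if the game is locally a generalized potential game. In both settings, when the criterion fails, some polytope makes the method cycle through non-equilibria from an open set of starting points. This can happen in strongly monotone games with arbitrarily weak coupling.

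**Keywords** Generalized Nash equilibrium problem · Generalized potential game · Gauss-Seidel method · Shared constraints · Cycling

## 1 Introduction

We study games with $N\ge2$ players who share a constraint set $X\subseteq\mathbb R^n$. Player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$, where $n=\sum_\nu n_\nu$. Writing $x=(x^\nu,x^{-\nu})$, the player's problem is

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu(x^{-\nu}):=\{y:(y,x^{-\nu})\in X\}.\tag{1}$$

An *equilibrium* is a point of $X$ that solves all $N$ problems at once. Facchinei, Piccialli and Sciandrone [5] analyzed the following method.

> **Algorithm 1** Regularized Gauss-Seidel method
>
> (S.0): Take $x_0\in X$ and set $k:=0$.
>
> (S.1): Take $\tau_k\ge0$. For $\nu=1,\dots,N$, let $x^\nu_{k+1}$ minimize
> $$\theta_\nu(x^1_{k+1},\dots,x^{\nu-1}_{k+1},y,x^{\nu+1}_k,\dots,x^N_k)+\tau_k\|y-x^\nu_k\|^2$$
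> over those $y$ for which the argument of $\theta_\nu$ lies in $X$.
>
> (S.2): Increase $k$ by one and return to (S.1).

They showed that, for generalized potential games with convex subproblems and a fixed $\tau_k=\tau>0$, all cluster points are equilibria. Their theorem asks very little of $X$; in particular, any polytope is allowed. This suggests a converse question:

*If the objective functions are such that Algorithm 1 works for every shared polytope, must they have a potential?*

For product sets the answer is no. There, diagonal dominance makes the iteration a contraction, with or without a potential [1, 4]. We show that shared constraints change the answer for two broad classes of convex games.

The sufficiency result of [5] has been extended to mixed-integer variables [12] and to stochastic schemes [7]. Nie, Tang and Xu [9] observe that the method often succeeds without a potential and that little is known about this case. Their Example 3.4 cycles, but its constraints are neither shared nor all convex.

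Two other works are close to ours in spirit. Gopalakrishnan, Marden and Wierman [6] prove that potentials are necessary to guarantee pure equilibria in finite cost sharing games. In our question equilibria always exist, by Rosen's theorem [11], and the issue is whether the players find them. Ewerhart [3] uses small improvement cycles to derive cross-derivative conditions that are necessary for an ordinal potential, and we borrow this idea. An improvement cycle alone, however, does not make Algorithm 1 fail (see Sect. 3.3). We need a *convex* set on which the cycle consists of regularized *best* responses and attracts nearby points.

Sections 2 and 3 contain definitions and examples, and Sect. 4 constructs such a set. In Sect. 5 we answer the question globally for bilinear couplings, assuming $n_\nu\ge2$ and a surjective pseudo-gradient. This covers all strongly monotone quadratic games with $n_\nu\ge 2$. In Sect. 6 we treat smooth nonlinear couplings under rank and connectivity conditions. There the answer is local for fixed objective functions, and global if the method must also tolerate arbitrary linear prices.

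In summary, within these classes the potential assumption of [5] cannot be weakened for strongly connected games. Our polytopes depend on the game and on an upper bound for the $\tau_k$. We make no claim about choosing $\tau$ after seeing $X$, or about methods that exchange multipliers.

## 2 Solvability under all shared constraints

The following assumption is in force throughout.

**A1** Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and convex in $x^\nu$.

We put $F_\nu=\nabla_{x^\nu}\theta_\nu$ and $M_{\nu\mu}=\partial F_\nu/\partial x^\mu$. The map $F=(F_1,\dots,F_N)$ is the *pseudo-gradient*.

A nonempty compact set $X$ is *admissible* if each map $X_\nu(\cdot)$ has convex values and is inner semicontinuous relative to its domain. By a *polytope* we mean a bounded polyhedron with nonempty interior. Polytopes are admissible [10, Example 9.35].

Following [5], we call (1) a *generalized potential game* (GPG) if there are a continuous $P:\mathbb R^n\to\mathbb R$ and a function $\sigma:\mathbb R_+\to\mathbb R_+$ with two properties:

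- $\sigma(t_k)\to0$ implies $t_k\to0$;
- a move of player $\nu$ within $X$ that lowers $\theta_\nu$ by $t>0$ lowers $P$ by at least $\sigma(t)$.

A *weighted potential* [8] is a function $P$ with $\nabla_{x^\nu}P=w_\nu F_\nu$ for constants $w_\nu>0$. It makes (1) a GPG for every nonempty closed $X$.

**Theorem 2.1** ([5, Theorem 4.3]) *If $X$ is admissible, (1) is a GPG and $\tau_k\equiv\tau>0$, then every cluster point of Algorithm 1 is an equilibrium.*

We also need the last step of the proof of that theorem, which uses no potential.

**Lemma 2.2** *Let $X$ be admissible and $\tau_k\equiv\tau>0$. If $x_k\to\bar x$ and $x_{k+1}-x_k\to0$ along a subsequence, then $\bar x$ is an equilibrium.*

*Proof* Let $y\in X_\nu(\bar x^{-\nu})$. By inner semicontinuity, $y$ is a limit of feasible points of player $\nu$'s subproblems along the subsequence. Hence $\theta_\nu(\bar x)\le\theta_\nu(y,\bar x^{-\nu})+\tau\|y-\bar x^\nu\|^2$. Apply this to $\bar x^\nu+t(y-\bar x^\nu)$, use convexity, divide by $t$ and let $t\downarrow0$. The result is $\theta_\nu(\bar x)\le\theta_\nu(y,\bar x^{-\nu})$. □

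Since we seek necessary conditions, we use a weak notion of success and a strong notion of failure.

**Definition 2.3** (a) The objective functions are *solvable* on an open set $U$ if there is $\tau>0$ with the following property. For every polytope $X\subset U$ and almost every $x_0\in X$, Algorithm 1 with $\tau_k\equiv\tau$ has at least one cluster point that is an equilibrium.

(b) A polytope $X$ is a *trap* for $\bar\tau\ge0$ if it contains a nonempty open set $V$ and a periodic sequence $\{z_k\}$ of non-equilibria with the following property. For all $x_0\in V$ and all choices $\tau_k\in[0,\bar\tau]$, every subproblem has a unique solution, and $x_k=z_k$ for $k\ge2$.

A trap defeats all three parameter rules of [5] (zero, constant and adaptively decreasing) whenever $\tau_0\le\bar\tau$.

Our criteria concern families $B=(B_{\nu\mu})_{\nu\ne\mu}$ of bilinear forms $B_{\nu\mu}:T_\nu\times T_\mu\to\mathbb R$ on finite-dimensional spaces. The graph of $B$ has an arc $\nu\to\mu$ when $B_{\nu\mu}\neq0$. We call $B$ *irreducible* if this graph is strongly connected. We call it *symmetrizable* if there are $w_\nu>0$ with

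$$w_\nu B_{\nu\mu}(a,b)=w_\mu B_{\mu\nu}(b,a)\qquad\text{for all }\nu\ne\mu,\ a\in T_\nu,\ b\in T_\mu.$$

Two families arise from a game. The family $M(p)$ consists of the forms $a^TM_{\nu\mu}(p)b$ on the spaces $\mathbb R^{n_\nu}$. A point $p$ is *noncritical* if $F_\nu(p)\ne0$ for every $\nu$. At such a point, $B(p)$ denotes the restriction of $M(p)$ to the hyperplanes $T_\nu(p)=F_\nu(p)^\perp$. These are the directions in which the players are indifferent to first order.

## 3 Discussion and examples

### 3.1 Weak coupling is of no help

Let two players choose $u,v\in\mathbb R^2$, with $0<\epsilon<1/2$ and

$$\theta_1=\tfrac12\|u\|^2+\epsilon(u_1v_1+u_2v_2),\qquad\theta_2=\tfrac12\|v\|^2+\epsilon(u_1v_1+2u_2v_2).$$

The pseudo-gradient is strongly monotone. On any product of closed convex sets, an iteration with fixed $\tau\ge0$ is a contraction in the norm $\max\{\|u\|,\|v\|\}$, with factor at most $(2\tau+2\epsilon)/(2\tau+1)$.

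However, $M_{12}=\epsilon I$ and $M_{21}^T=\epsilon\,\mathrm{diag}(1,2)$ are not proportional. Theorem 5.1 therefore gives a trap for every $\bar\tau$, however small $\epsilon$ is.

### 3.2 One-way influence needs no potential

Take $\theta_1=\|u\|^2$ and $\theta_2=\|v\|^2-2u^Tv$ on $X=[-1,1]^4$, and let $e\in\mathbb R^2$ be a unit vector. A switch of player 1 between $e$ and $-e$ is a limit of strictly improving moves. A continuous potential would thus satisfy

$$P(e,e)\ge P(-e,e)>P(-e,-e)\ge P(e,-e)>P(e,e).$$

So this game is not a GPG. Its objective functions are nevertheless solvable, by Theorem 5.1. This is why the criterion in that theorem is stated group by group.

### 3.3 Scalar players are different

The classical residual argument for diagonally dominant relaxation survives shared constraints when each player has one variable.

**Proposition 3.1** *Suppose that $n_\nu=1$ and $M_{\nu\nu}-\sum_{\mu\ne\nu}|M_{\mu\nu}|\ge c>0$ on $\mathbb R^n$ for all $\nu$. If $X$ is admissible and $\tau_k\equiv\tau>0$, then $\{x_k\}$ converges to an equilibrium.*

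*Proof* Suppose player $\nu$ moves by $d$ and arrives at $x$. Moving back is feasible, so

$$F_\nu(x)^Td+2\tau\|d\|^2\le0.\tag{2}$$

By convexity, $F_\nu d\le0$ along the whole move. Thus $|F_\nu|$ decreases at rate $M_{\nu\nu}$, while each other $|F_\mu|$ increases at rate at most $|M_{\mu\nu}|$. Hence $\|F\|_1$ drops by at least $c|d|$. The step lengths are therefore summable, and Lemma 2.2 applies. □

For example, $\theta_1=\frac12u^2+\frac12uv$ and $\theta_2=\frac12v^2-\frac12uv$ are solvable, although the four points $(\pm1,\pm1)$ form an improvement cycle. So the dimension assumption in Theorem 5.1 cannot be dropped.

Surjectivity cannot be dropped either. Give each of these two players a second variable that enters neither objective function. The same argument shows that the steps in the first variables are absolutely summable. Then (2) shows that the full steps tend to zero, and Lemma 2.2 again gives solvability.

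## 4 The construction of a trap

We first express the failure of symmetrizability as an oscillation from which every participant gains. A *rotation* of a family $B$ consists of a set $S$ of at least two players, vectors $a^\nu\in T_\nu$ and numbers $\zeta_\nu\in\mathbb C$ such that, with $m_{\nu\mu}=B_{\nu\mu}(a^\nu,a^\mu)$,

$$\operatorname{Im}\Big(\bar\zeta_\nu\sum_{\mu\in S\setminus\{\nu\}}m_{\nu\mu}\zeta_\mu\Big)<0\qquad\text{for all }\nu\in S.\tag{3}$$

The next proof uses Kolmogorov's cycle criterion. Related sign and product conditions appear in [3].

**Lemma 4.1** *An irreducible family that is not symmetrizable has a rotation.*

*Proof* Suppose first that $B_{\nu\mu}(a,b)B_{\mu\nu}(b,a)<0$ for some $\nu,\mu,a,b$. After changing the sign of $a$ if necessary, the first factor is negative. Then $S=\{\nu,\mu\}$, $a^\nu=a$, $a^\mu=b$, $\zeta_\nu=1$, $\zeta_\mu=i$ is a rotation.

Suppose now that all these products are nonnegative. Choose the $a^\nu$ outside finitely many proper algebraic sets, so that $m_{\nu\mu}\neq0$ whenever $B_{\nu\mu}\ne0$.

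We claim that no positive weights satisfy $w_\nu m_{\nu\mu}=w_\mu m_{\mu\nu}$ for all $\nu\ne\mu$. Given such weights, put $f(a,b)=w_\nu B_{\nu\mu}(a,b)$ and $g(a,b)=w_\mu B_{\mu\nu}(b,a)$. Either both forms vanish, or they have the same nonzero value at $(a^\nu,a^\mu)$. Two linear functionals with nonnegative product are linearly dependent. Hence, in the second case, $f/g$ depends on neither $a$ nor $b$ near that point. Thus $f=g$ in both cases, so $B$ is symmetrizable, a contradiction.

Call a simple directed cycle of the graph *balanced* if the product of the $m_{\nu\mu}$ along it equals the product in the opposite direction. If all cycles were balanced, every arc would have a reverse, since every arc lies on a cycle. The positive ratios $w_\mu/w_\nu=m_{\nu\mu}/m_{\mu\nu}$ would then define weights consistently. So there is an unbalanced cycle. Take a shortest one; its length $L$ is at least 3.

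No arc joins two nonconsecutive vertices of this cycle. Such an arc would close a shorter, hence balanced, cycle. Its reverse would then exist and close a second shorter cycle. Multiplying the two balance identities would show that the original cycle is balanced.

Let $S$ be the vertex set of the cycle, labelled for this proof by $j=1,\dots,L$ modulo $L$. With $A_j=\operatorname{Im}(\bar\zeta_j\zeta_{j+1})$, condition (3) reads

$$m_{j,j+1}A_j-m_{j,j-1}A_{j-1}<0,\qquad j=1,\dots,L.$$

The determinant of this system is $\prod_jm_{j,j+1}-\prod_jm_{j,j-1}\ne0$. Hence it has a solution, and we may take all $A_j\ne0$.

It remains to realize the $A_j$. Set $\zeta_1=1$ and $\zeta_{j+1}=(t_j+iA_j)/\bar\zeta_j$ for $j\le L-2$, with real $t_j$ chosen so that $\zeta_{L-1}\notin\mathbb R$. The prescribed values of $A_{L-1}$ and $A_L$ then give two independent real linear equations for $\zeta_L$. □

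Next we turn a rotation into a cycle in which each player's strategies lie on a parabola. For a sequence $\{z_k\}_{k\in\mathbb Z}$, let "move $(k,\nu)$" be the change from $z^\nu_{k-1}$ to $z^\nu_k$. Write

$$z_{k,\nu}=(z_k^1,\dots,z_k^\nu,z_{k-1}^{\nu+1},\dots,z_{k-1}^N),\qquad d_k^\nu=z_k^\nu-z_{k-1}^\nu,\qquad g_k^\nu(\tau)=F_\nu(z_{k,\nu})+2\tau d_k^\nu,$$

and $z_{k,0}=z_{k-1}$. Thus $g_k^\nu(\tau)$ is the gradient of the regularized objective at the end of the move.

**Lemma 4.2** *Let $p$ be noncritical, let $B(p)$ have a rotation with player set $S$, and let $\bar\tau\ge0$. Then, for some $K\ge3$, every neighborhood of $p$ contains a $K$-periodic sequence $\{z_k\}$ with the following properties. For $\nu\notin S$, $z_k^\nu=p^\nu$. For $\nu\in S$, there are vectors $v_k^\nu$ and affine functions $e_k^\nu$ on $\mathbb R^{n_\nu}$, $K$-periodic in $k$, such that*

*(i) $e_k^\nu$ vanishes on the line $z_k^\nu+\mathbb Rv_k^\nu$, and $e_k^\nu(z_l^\nu)>0$ for $l\not\equiv k\pmod K$;*

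*(ii) $g_k^\nu(\tau)^Td_k^\nu<0$ and $g_k^\nu(\tau)^Tv_k^\nu<0$ for all $\tau\in[0,\bar\tau]$.*

*Proof* All player indices in this proof belong to $S$. By (3), the $a^\nu$ and $\zeta_\nu$ are nonzero. Put $m_{\nu\nu}=(a^\nu)^TM_{\nu\nu}(p)a^\nu$, $\varphi=2\pi/K$ and

$$\rho_\nu(\varphi)=\frac1{\zeta_\nu}\Big(\sum_{\mu<\nu}m_{\nu\mu}\zeta_\mu+e^{-i\varphi}\sum_{\mu>\nu}m_{\nu\mu}\zeta_\mu\Big).$$

Define real numbers $\beta_\nu,\gamma_\nu$ by

$$2\beta_\nu+m_{\nu\nu}+\rho_\nu(\varphi)=-\gamma_\nu(1-e^{-i\varphi}).\tag{4}$$

Then $\gamma_\nu=-\operatorname{Im}\rho_\nu(\varphi)/\sin\varphi$, and $\operatorname{Im}\rho_\nu(0)<0$ by (3). So $\gamma_\nu\to+\infty$ as $K\to\infty$. The $\beta_\nu$ remain bounded, because $\gamma_\nu(1-\cos\varphi)\to0$. Fix $K$ so that

$$\gamma_\nu>|\beta_\nu|+2\bar\tau\|a^\nu\|^2\qquad\text{for all }\nu.\tag{5}$$

Multiply all $\zeta_\nu$ by one complex number of modulus one so that $2\arg\zeta_\nu\notin\varphi\mathbb Z$. This does not affect (4). The numbers $s_k^\nu=\operatorname{Re}(\zeta_\nu e^{ik\varphi})$, $0\le k<K$, are then distinct for each $\nu$. In particular $\delta_k^\nu:=s_k^\nu-s_{k-1}^\nu\ne0$. Multiplying (4) by $\zeta_\nu e^{ik\varphi}$ and taking real parts gives

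$$2\beta_\nu s_k^\nu+\sum_{\mu\le\nu}m_{\nu\mu}s_k^\mu+\sum_{\mu>\nu}m_{\nu\mu}s_{k-1}^\mu=-\gamma_\nu\delta_k^\nu.\tag{6}$$

For small $\varepsilon>0$ define

$$b^\nu=(\beta_\nu+\varepsilon)\frac{F_\nu(p)}{\|F_\nu(p)\|^2},\qquad y^\nu(s)=p^\nu+\varepsilon sa^\nu+\varepsilon^2s^2b^\nu,$$

and set $z_k^\nu=y^\nu(s_k^\nu)$ and $v_k^\nu=\delta_k^\nu\,(y^\nu)'(s_k^\nu)$.

The vectors $a^\nu$ and $b^\nu$ are nonzero and orthogonal. Hence there is an affine function with $e_k^\nu(y^\nu(s))=(s-s_k^\nu)^2$ for all $s$. It vanishes on the tangent line at $s_k^\nu$, and (i) follows.

For (ii), abbreviate $s=s_k^\nu$ and $\delta=\delta_k^\nu$, and put

$$u_j=\varepsilon\delta\big(a^\nu+\varepsilon(2s-j\delta)b^\nu\big).$$

Then $u_0=v_k^\nu$ and $u_1=d_k^\nu$. Expand $F_\nu$ to first order at $p$, and use $F_\nu(p)^Ta^\nu=0$ and (6). Uniformly in $\tau\in[0,\bar\tau]$,

$$\begin{aligned}g_k^\nu(\tau)^Tu_j&=\varepsilon^2\delta\Big[\beta_\nu(2s-j\delta)+\sum_{\mu\le\nu}m_{\nu\mu}s_k^\mu+\sum_{\mu>\nu}m_{\nu\mu}s_{k-1}^\mu+2\tau\delta\|a^\nu\|^2\Big]+o(\varepsilon^2)\\&=-\varepsilon^2\delta^2\big(\gamma_\nu+j\beta_\nu-2\tau\|a^\nu\|^2\big)+o(\varepsilon^2).\end{aligned}$$

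There are finitely many triples $(k\bmod K,\nu,j)$ with $j\in\{0,1\}$. By (5), all these quantities are negative for small $\varepsilon$. □

We can now build the polytope. Each move ends at the apex of a cone, and the position of that apex is controlled linearly by the player who moved before.

**Theorem 4.3** *Let $p$ be noncritical and suppose that $B(p)$ has a rotation. Then every neighborhood $U$ of $p$ contains a trap for every $\bar\tau\ge0$.*

*Proof* Take a closed cube $Q\subset U$ centered at $p$. For $\nu\notin S$, take a polyhedral cone $C^\nu$ with nonempty interior such that $F_\nu(p)^Tc<0$ on $C^\nu\setminus\{0\}$, and put $C_k^\nu=C^\nu$. Take the sequence of Lemma 4.2 so close to $p$ that all $z_{k,\mu}$ lie in $\operatorname{int}Q$ and these inequalities also hold with $z_{k,\mu}$ in place of $p$.

For $\nu\in S$, let $C_k^\nu$ be the convex cone generated by two small cubes centered at $d_k^\nu$ and $v_k^\nu$, chosen periodically in $k$. It is polyhedral and contains both vectors in its interior. By Lemma 4.2(ii), if the cubes are small enough, then for every player

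$$g_k^\nu(\tau)^Tc<0\qquad\text{for all }c\in C_k^\nu\setminus\{0\},\ \tau\in[0,\bar\tau].\tag{7}$$

For $\nu\in S$, let $(k',\nu')$ be the last move of a player of $S$ before $(k,\nu)$. Since $|S|\ge2$, we have $\nu'\ne\nu$. With a constant $\kappa>0$ to be chosen, put

$$h_k^\nu(x)=z_k^\nu+\kappa\,e_{k'}^{\nu'}(x^{\nu'})\,v_k^\nu\quad(\nu\in S),\qquad h_k^\nu(x)=p^\nu\quad(\nu\notin S).$$

The map $h_k^\nu$ is affine and does not depend on $x^\nu$. Define the bounded polyhedron

$$X=\{x\in Q:\ h_k^\nu(x)-x^\nu\in C_k^\nu\ \text{ for all }\nu\text{ and all }k\bmod K\}.\tag{8}$$

We say that constraint $(k,\nu)$ is *strict* at $x$ if $h_k^\nu(x)-x^\nu\in\operatorname{int}C_k^\nu$. For $\nu\notin S$ the $K$ constraints coincide and count as one.

*Step 1: the cycle is feasible.* Let $z$ be one of the finitely many points $z_{l,\mu}$. The constraints with $\nu\notin S$ clearly hold at $z$, so let $\nu\in S$.

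If $z^{\nu'}\ne z_{k'}^{\nu'}$, then $e_{k'}^{\nu'}(z^{\nu'})>0$. Since $v_k^\nu\in\operatorname{int}C_k^\nu$, constraint $(k,\nu)$ is strict at $z$ for large $\kappa$. Fix one $\kappa$ that works in all these cases.

If $z^{\nu'}=z_{k'}^{\nu'}$, then, modulo the period, $z$ occurs after move $(k',\nu')$ and before the next move of $\nu'$. In that interval player $\nu$ makes only the move $(k,\nu)$. Before this move, $h_k^\nu(z)-z^\nu=d_k^\nu$ and the constraint is strict. After it, $h_k^\nu(z)-z^\nu=0$. Hence $z\in X$.

The same case distinction shows the following:

$$\text{at }z_{k,\nu},\text{ every constraint involving }x^\nu\text{ other than }(k,\nu)\text{ is strict.}\tag{9}$$

Indeed, for $\nu\notin S$ there is no such constraint. For $\nu\in S$, they are the other constraints of $\nu$ and the constraints of the next player of $S$ in cyclic order. All fall under the first case, except the one for that player's upcoming move. That one is strict because the move has not yet been made.

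*Step 2: $X$ has interior points arbitrarily near $z_0$.* Let $\nu_1=\min S$. By Step 1, the only constraints that are not strict at $z_0$ are $(0,\nu)$ with $\nu\ne\nu_1$. For these, $h_0^\nu$ depends only on players with index smaller than $\nu$. Keep $x^{\nu_1}=z_0^{\nu_1}$. For the other players, in increasing order, set $x^\nu=h_0^\nu(x)-c^\nu$ with small $c^\nu\in\operatorname{int}C_0^\nu$. The resulting point is close to $z_0$, and all constraints are strict there.

*Step 3: the responses.* We claim that if $x\in X$ is close enough to $z_{k,\nu-1}$, then for every $\tau\in[0,\bar\tau]$ the unique minimizer of

$$\theta_\nu(y,x^{-\nu})+\tau\|y-x^\nu\|^2\quad\text{over }y\in X_\nu(x^{-\nu})$$

is $h=h_k^\nu(x)$.

As $x\to z_{k,\nu-1}$, we have $(h,x^{-\nu})\to z_{k,\nu}$. The point $(h,x^{-\nu})$ satisfies constraint $(k,\nu)$ by definition. It satisfies the constraints not involving $x^\nu$ because $x$ does. For $x$ close enough, it lies in $Q$ and satisfies the remaining constraints by (9). So $h$ is feasible.

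The gradient $g$ of the objective at $h$ tends to $g_k^\nu(\tau)$, uniformly in $\tau$. By (7) and compactness, $g^Tc<0$ on $C_k^\nu\setminus\{0\}$ for $x$ close enough. Every feasible $y\ne h$ has $h-y\in C_k^\nu\setminus\{0\}$, so $g^T(y-h)>0$. The claim follows by convexity.

*Step 4: the trap.* Let $V$ be the intersection of $\operatorname{int}X$ with a small open ball around $z_0$. It is nonempty by Step 2. If the ball is small enough, continuity of the $h_k^\nu$ shows that Step 3 applies to the first $2N$ moves from any $x_0\in V$.

Players outside $S$ go directly to $p^\nu$. A move $(k,\nu)$ with $\nu\in S$ ends on the line $z_k^\nu+\mathbb Rv_k^\nu$, where $e_k^\nu=0$. Therefore every move of a player of $S$, except possibly the very first, ends exactly at $z_k^\nu$. Thus $x_2=z_2$, and Step 3 gives $x_k=z_k$ for all $k\ge2$.

Finally, $z_k=z_{k+1,\nu_1-1}$. By Step 3 with $\tau=0$, the unique best response of player $\nu_1$ at $z_k$ is $z_{k+1}^{\nu_1}\ne z_k^{\nu_1}$. So no $z_k$ is an equilibrium. □

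**Remark 4.1** Once $X$ is built, the proof uses the objective functions only through A1 and (7). The same polytope is therefore a trap for every game satisfying A1 whose pseudo-gradient is close enough to $F$ at the points $z_{k,\nu}$.

**Remark 4.2** If shared sets with empty interior and a prescribed starting point are allowed, the order of play becomes irrelevant. Let $Z=\{z_{k,\nu}\}$ and take $\operatorname{conv}Z$ as the shared set. By Lemma 4.2(i), each $z_k^\mu$ is an extreme point of $\operatorname{conv}\{z_l^\mu\}_l$. Hence a player's feasible set at a point of $Z$ is a singleton or a segment $[z_{k-1}^\nu,z_k^\nu]$. By Lemma 4.2(ii), the response from either end of such a segment is $z_k^\nu$. Sequential play from $Z$ in any order, including a random or greedy one, thus stays in $Z$, which contains no equilibrium.

## 5 The case of bilinear couplings

In this section

$$\theta_\nu(x)=f_\nu(x^\nu)+\sum_{\mu\ne\nu}(x^\nu)^TM_{\nu\mu}x^\mu,\tag{10}$$

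with constant matrices $M_{\nu\mu}$ and convex $C^2$ functions $f_\nu$. Every quadratic game satisfying A1 has this form, up to terms that do not affect the players' choices. The *groups* are the strongly connected components of the graph of $M$. We assume:

**A2** Each $n_\nu$ is at least 2, and $F:\mathbb R^n\to\mathbb R^n$ is surjective.

Surjectivity holds if $F$ is strongly monotone, or if it is affine with a nonsingular Jacobian.

**Theorem 5.1** *For the objective functions (10), under A1 and A2, the following are equivalent.*

*(a) They are solvable on $\mathbb R^n$.*

*(b) There are $w_\nu>0$ such that $w_\nu M_{\nu\mu}=w_\mu M_{\mu\nu}^T$ whenever $\nu\ne\mu$ belong to the same group.*

*(c) For every admissible $X$, every $x_0\in X$ and every constant $\tau_k\equiv\tau>0$, there is a set $I\subseteq\mathbb N$ of density one such that all cluster points of $\{x_k\}_{k\in I}$ are equilibria.*

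*If these conditions fail, there is a trap for every $\bar\tau\ge0$.*

*Proof* Suppose that (b) fails. Then the restriction of $M$ to some group is irreducible and not symmetrizable. Lemma 4.1 gives a rotation, with vectors $a^\nu\in\mathbb R^{n_\nu}$ for $\nu\in S$. Since $n_\nu\ge2$, we can choose nonzero vectors $q^1,\dots,q^N$ with $q^\nu\perp a^\nu$ for $\nu\in S$. By surjectivity, $F(p)=q$ for some $p$. This point is noncritical, and the same data form a rotation of $B(p)$. Theorem 4.3 gives a trap for every $\bar\tau$, so (a) fails.

Suppose that (b) holds. Number the groups $S_1,S_2,\dots$ so that the objective functions in $S_j$ depend only on players in $S_1\cup\dots\cup S_j$. Put

$$P_j(x)=\sum_{\nu\in S_j}w_\nu\Big(\theta_\nu(x)-\tfrac12\sum_{\mu\in S_j\setminus\{\nu\}}(x^\nu)^TM_{\nu\mu}x^\mu\Big).$$

By (b), $\nabla_{x^\nu}P_j=w_\nu F_\nu$ for $\nu\in S_j$. Hence a move $d$ of such a player lowers $P_j$ by at least $w_\nu\tau\|d\|^2$. A move $d$ in an earlier group changes $P_j$ by at most $\Lambda\|d\|$, where $\Lambda$ is a Lipschitz constant of $P_j$ on $X$. Moves in later groups do not change $P_j$.

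Let $E_j(J)=\sum_{k<J}\sum_{\nu\in S_j}\|x_{k+1}^\nu-x_k^\nu\|^2$. Summing over the moves and using the Cauchy–Schwarz inequality, we get

$$\tau\big(\min_\nu w_\nu\big)E_j(J)\le\max_XP_j-\min_XP_j+\Lambda\sum_{i<j}\sqrt{NJ\,E_i(J)}.$$

Induction on $j$ gives $E_j(J)=o(J)$ for all $j$. By the Koopman–von Neumann lemma, a bounded nonnegative sequence whose averages tend to zero tends to zero along a set of density one. Applying this to $\|x_{k+1}-x_k\|^2$ and using Lemma 2.2 proves (c).

Finally, (c) implies (a) because polytopes are admissible. □

**Corollary 5.2** *Under the assumptions of Theorem 5.1, suppose that all players form one group. Then the following are equivalent: the objective functions are solvable on $\mathbb R^n$; they have a weighted potential; (1) is a GPG for every polytope $X$.*

*Proof* Solvability implies (b), and then $P_1$ is a weighted potential. A weighted potential gives a GPG for every polytope. The latter property implies solvability by Theorem 2.1. □

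## 6 The case of nonlinear couplings

From now on the $\theta_\nu$ are of class $C^\infty$. Solvability can no longer force a weighted potential. For instance, if $P$ is smooth and convex, then $\theta_1=P$ and $\theta_2=\exp P$ form a GPG on every compact set, but in general have no weighted potential. The local criterion turns out to be the GPG property itself.

We call a noncritical point $p$ *regular* if $B(p)$ is irreducible and, for each $\nu\ne\mu$, either $M_{\nu\mu}$ vanishes near $p$ or $B_{\nu\mu}(p)$ has rank at least 2. Regularity requires $n_\nu\ge3$ for all $\nu$. In those dimensions it holds for generic values of the first and second derivatives at $p$.

We need a block version of the familiar fact that $\eta\wedge\Omega=0$ forces $\eta=0$ when the 2-form $\Omega$ has rank at least 4.

**Lemma 6.1** *Let $G$ be an irreducible family with $G_{\nu\mu}(a,b)=G_{\mu\nu}(b,a)$, in which each form is zero or has rank at least 2. On $T=\bigoplus_\nu T_\nu$ define*

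$$\Omega_\nu(u,v)=\sum_{\mu\ne\nu}\big[G_{\nu\mu}(v^\nu,u^\mu)-G_{\nu\mu}(u^\nu,v^\mu)\big].$$

*Then $\sum_\nu\Omega_\nu=0$. If linear functionals $\eta_\nu$ on $T$ satisfy $\sum_\nu\eta_\nu\wedge\Omega_\nu=0$, then they are all equal.*

*Proof* Every $\Omega_\ell$ vanishes on pairs of vectors from the same $T_\nu$. For $a\in T_\nu$ and $b\in T_\mu$ with $\nu\ne\mu$,

$$\Omega_\mu(a,b)=-\Omega_\nu(a,b)=G_{\nu\mu}(a,b),\qquad\Omega_\ell(a,b)=0\quad(\ell\ne\nu,\mu).\tag{11}$$

This proves the first assertion. For the second, it suffices to show $\eta_\nu=\eta_\mu$ when $\nu$ and $\mu$ are adjacent in the graph. Evaluating the 3-form on $a,a'\in T_\nu$ and $b\in T_\mu$ gives

$$(\eta_\mu-\eta_\nu)(a)\,G_{\nu\mu}(a',b)=(\eta_\mu-\eta_\nu)(a')\,G_{\nu\mu}(a,b).$$

Since $G_{\nu\mu}$ has rank at least 2, $\eta_\mu=\eta_\nu$ on $T_\nu$. By symmetry the same holds on $T_\mu$.

Now let $c\in T_\ell$ with $\ell\ne\nu,\mu$. If $\ell$ is adjacent to both, then $\eta_\nu(c)=\eta_\ell(c)=\eta_\mu(c)$ by what was just proved. Otherwise, say $G_{\nu\ell}=0$. Evaluation on $(a,b,c)$ gives

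$$(\eta_\ell-\eta_\mu)(a)\,G_{\mu\ell}(b,c)+(\eta_\mu-\eta_\nu)(c)\,G_{\nu\mu}(a,b)=0.$$

As a form in $(a,b)$, the first term has rank at most 1. Hence $(\eta_\mu-\eta_\nu)(c)=0$. □

We apply the lemma to the 1-forms $\psi_\nu=F_\nu^T\,dx^\nu$. Since $M_{\nu\nu}$ is symmetric,

$$d\psi_\nu(u,v)=\sum_{\mu\ne\nu}\big[(v^\nu)^TM_{\nu\mu}u^\mu-(u^\nu)^TM_{\nu\mu}v^\mu\big].\tag{12}$$

The next proof follows the pattern of Carathéodory's construction of entropy [2], in which a restriction on possible paths yields an integrating factor.

**Theorem 6.2** *Let the $\theta_\nu$ be smooth and satisfy A1, and let $p$ be regular. The following are equivalent.*

*(a) The objective functions are solvable on some neighborhood of $p$.*

*(b) There is a neighborhood $U$ of $p$ such that (1) is a GPG for every nonempty closed $X\subset U$.*

*If these conditions fail, every neighborhood of $p$ contains a trap for every $\bar\tau\ge0$.*

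*Proof* By Theorem 2.1, (b) implies (a). All points near $p$ are regular and have the same graph. If $B(x)$ fails to be symmetrizable at points arbitrarily close to $p$, then Lemma 4.1 and Theorem 4.3 give the traps, and (a) fails. It remains to prove (b) when $B(x)$ is symmetrizable for all $x$ near $p$. We shrink the neighborhood as needed.

Normalize the weights by $w_1(x)=1$. They are unique and smooth, because along each arc $w_\mu/w_\nu=B_{\nu\mu}(a,b)/B_{\mu\nu}(b,a)$ for suitable smooth sections $a$ of $T_\nu$ and $b$ of $T_\mu$. Put

$$\alpha_\nu=w_\nu\psi_\nu,\qquad\omega=\sum_\nu\alpha_\nu,\qquad H=\ker\omega.$$

The $\alpha_\nu$ are pointwise linearly independent, and their common kernel is $T=\bigoplus_\nu T_\nu(x)\subset H$. By (12), the restriction of $d\alpha_\nu$ to $T$ is the form $\Omega_\nu$ of Lemma 6.1 for $G_{\nu\mu}=w_\nu B_{\nu\mu}$. So $d\omega$ vanishes on $T$. Completing the $\alpha_\nu$ to a coframe, we can write

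$$d\omega=\sum_\nu\eta_\nu\wedge\alpha_\nu$$

with smooth 1-forms $\eta_\nu$. Differentiating and restricting to $T$ gives $\sum_\nu\eta_\nu\wedge\Omega_\nu=0$. By Lemma 6.1 the $\eta_\nu$ agree on $T$. Therefore, for sections $u$ of $T$ and $v$ of $H$,

$$\omega([u,v])=-d\omega(u,v)=-\eta_1(u)\,\omega(v)=0.\tag{13}$$

Let $\mathcal A$ be the set of sections $u$ of $H$ such that $[u,v]$ lies in $H$ for every section $v$ of $H$. It is closed under sums and under multiplication by smooth functions. By the Jacobi identity it is closed under brackets. By (13) it contains all sections of $T$.

For sections $a$ of $T_\nu$ and $b$ of $T_\mu$ we have $\alpha_\ell([a,b])=-\Omega_\ell(a,b)$. By (11), the vector $(\alpha_\ell([a,b]))_\ell\in\mathbb R^N$ is $G_{\nu\mu}(a,b)$ times the difference of the $\nu$th and $\mu$th unit vectors. Since the graph is connected, such vectors span the hyperplane of vectors with zero sum. Hence $T$ and these brackets span $H$. So $\mathcal A$ contains a local frame of $H$, and $H$ is involutive.

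By the Frobenius theorem, there are smooth functions $P$ and $\lambda>0$ near $p$ with $dP=\lambda\omega$, that is,

$$\nabla_{x^\nu}P=\lambda w_\nu F_\nu\qquad\text{for all }\nu.\tag{14}$$

Fix $\nu$. Since $F_\nu(p)\ne0$, we may use local coordinates $(\theta_\nu,\xi,x^{-\nu})$, where $\xi$ consists of $n_\nu-1$ components of $x^\nu$. On a small box in these coordinates, (14) says that $P$ does not depend on $\xi$ and that $\partial P/\partial\theta_\nu=\lambda w_\nu\ge c$. The constant $c>0$ can be taken common to all players. So a move of player $\nu$ between points of the box that lowers $\theta_\nu$ by $t$ lowers $P$ by at least $ct$.

Let $U$ be a neighborhood of $p$ whose closure lies inside all $N$ boxes, and extend $P$ continuously from that closure to $\mathbb R^n$. Then (b) holds with $\sigma(t)=ct$. □

If the method must also work when the players are charged arbitrary linear prices, the conclusion is global and the weights are constant.

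**Theorem 6.3** *Let the $\theta_\nu$ be smooth and satisfy A1. Suppose that each $M_{\nu\mu}$, $\nu\ne\mu$, either vanishes identically or has rank at least 2 everywhere, and that the resulting graph is strongly connected. Then the functions $\theta_\nu+(q^\nu)^Tx^\nu$ are solvable on $\mathbb R^n$ for every $q\in\mathbb R^n$ if and only if the $\theta_\nu$ have a weighted potential.*

*Proof* Linear prices preserve the existence of a weighted potential, so sufficiency follows from Theorem 2.1.

For necessity, note that the hypotheses force $n_\nu\ge2$. Suppose that $M(p)$ is not symmetrizable at some $p$, and take a rotation from Lemma 4.1. Choose $q$ so that every $F_\nu(p)+q^\nu$ is nonzero and, for $\nu\in S$, orthogonal to $a^\nu$. Theorem 4.3, applied to the game with these prices, contradicts solvability.

Hence $M(x)$ is symmetrizable everywhere. As before, the weights normalized by $w_1=1$ are smooth. By (12), $w_\nu\,d\psi_\nu$ is the form $\Omega_\nu$ of Lemma 6.1 for $G_{\nu\mu}=w_\nu M_{\nu\mu}$ on the full spaces $\mathbb R^{n_\nu}$. Thus $\sum_\nu w_\nu\,d\psi_\nu=0$, and differentiation gives

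$$\sum_\nu d(\log w_\nu)\wedge\Omega_\nu=0.$$

By Lemma 6.1, $d\log w_\nu=d\log w_1=0$, so the weights are constant. The form $\sum_\nu w_\nu\psi_\nu$ is then closed on $\mathbb R^n$, and any primitive is a weighted potential. □
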